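\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{Bounded-Order Indistinguishability in Latent Structure Block Models:\\
A Square-Root Threshold for Observed Motif Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rank-two block model with $K$ rays, Dharmawan and Chin found curves of
configurations along which every motif on fewer than $2K-1$ vertices has a
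constant expected count. We determine how far this can be strengthened from
the expectations of the counts to their joint law in one large graph. The
answer is order $\sqrt K$. If the radial law has a density, the exact counts
of all motifs on at most $\sqrt K$ vertices have asymptotically the same law,
in total variation, at any two points of such a curve. In the other direction,
motifs on at most $\lceil22\sqrt K\rceil$ vertices suffice to estimate all
slopes and weights at rate $n^{-1/2}$, although for large $K$ each count used
has a constant mean along the curve. More generally, expected counts of order
$m$ reveal $\Theta(m)$ moments of the slope law, and observed counts reveal
$\Theta(m^2)$. At $K=4$, five-vertex counts separate configurations whose
expected counts first differ at seven vertices.
\end{abstract}

\section{Introduction}\label{sec:intro}
Identifiability from motifs is usually studied through homomorphism densities,
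which are the expectations of normalized motif counts. If a density differs
between two models, the corresponding count tells them apart in a large graph.
If all densities up to some order agree, it is tempting to conclude that the
counts up to that order are useless. That conclusion concerns the joint law of
the counts and needs a separate argument.

\citet{dc} supply a family in which the question can be posed sharply. Latent
positions lie on $K$ rays in the plane, placed symmetrically and sharing one
radial law. Through every configuration passes a curve, its \emph{fiber}, on
which all densities of order at most $2K-2$ are constant, and some density of
order $2K-1$ is strictly monotone. The strongest possible form of this
non-identifiability would say that the observed counts have asymptotically the
same distribution along the fiber. We ask up to which order that is true.

It is true up to order $\sqrt K$ when the radial law has a density, and it
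fails completely at order $22\sqrt K$ (Section~\ref{sec:model}). The first
statement covers every function of the exact integer counts, including their
last digits. The second comes from an explicit estimator that does not need to
know the radial law.

The estimator works because the counts in one graph satisfy relations that are
far more accurate than any single count. The density of $k$ disjoint motifs is
almost the product of their densities, and the correction of size $n^{-(k-1)}$
records the graph formed by gluing all $k$ at a vertex. Low rank lets us
compute the density of the disjoint union to this accuracy from much smaller
graphs. With $O(m)$ vertices we can handle $m$ motifs of degree $m$, and so
reach a vertex of degree $m^2$.

\paragraph{Contributions.}
(i) An invariance principle in total variation for the joint motif counts: it
holds at order $m$ once $m(m-1)$ moments of the squared slope agree. (ii) An
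estimator of $\Omega(m^2)$ such moments from counts of order $m$, which shows
that (i) is optimal up to a constant factor. (iii) The resulting threshold
$\Theta(\sqrt K)$ on every fiber whose radial law has a density, and a simple
test of order $2\lceil K/2\rceil+1$ for small $K$.

\section{Related Work}\label{sec:related}
\paragraph{Densities and identifiability.}
\citet{bcl} estimate block models by matching motif counts to their
expectations. \citet{gkp} show that densities of order $4K^2-K$ determine any
graphon with $K$ steps. The closest work is \citet{dc}, from which we take the
model, the density formula and the fiber. The order bounds in these papers
concern expectations. For observed counts, \citet{dan} shows that finitely
many tree statistics are asymptotically powerless against degree-preserving
departures from a regular null. Our lower bound covers all motifs up to the
given order.

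\paragraph{Fluctuations of motif counts.}
We use the centered subgraph counts of \citet{jn} and \citet{kr}. That the
leading fluctuation of a count vanishes at special graphons is studied by
\citet{hps} and \citet{bcj}, and our test for small $K$ exploits this effect.
Lemma~\ref{lem:glue} is a standard cluster expansion; similar tree-like gluings
govern the cumulants of densities in \citet{fmn}. Our use of a pilot estimate
is in the spirit of higher-order influence functions \citep{robins}. The new
ingredient in the upper bound is the compression of a large motif into small
ones (Proposition~\ref{prop:compress}).

\paragraph{Local limit theorems.}
In $G(n,p)$, local limit theorems are known for triangles \citep{gk}, cliques
\citep{berk}, connected graphs \citep{ss} and joint counts \citep{ssz}. From
this line we borrow decoupling, Taylor expansion of small remainders, and
Fourier inversion after a triangular change of variables. The use of many
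disjoint copies of a motif follows \citet{kk}. Here the counts also depend on
continuous latent variables, so lattice and continuous coordinates must be
inverted together. We know of no earlier comparison in total variation for
joint motif counts in such a model.

\section{Model and Main Theorem}\label{sec:model}
\paragraph{Generative model.}
Fix $C\in(0,1)$. A configuration $\Theta=(\pi,R)$ consists of a radial law $R$
on $(0,C)$ and a symmetric slope law $\pi\ne\delta_0$ supported on
$\{s:s^2\le\min(1,C^{-2}-1)\}$. Write $\rho_d=\E_R[x^d]$ and
$m_j=\E_\pi[s^{2j}]$; all of these are positive. Each node $u\in[n]$
independently draws $(s_u,x_u)\sim\pi\otimes R$ and has position
$L_u=(x_u,y_u)=x_u(1,s_u)$. Given the positions, the edge indicators $A_{uv}$
of the graph $G$ are independent with means
\[
W_{uv}=\langle L_u,L_v\rangle=x_ux_v(1+s_us_v).
\]
The configuration has \emph{$K$ rays} if $\pi$ consists of $K$ atoms. These are
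the admissible configurations of \citet{dc}.

\paragraph{The expected census.}
Call $S\subseteq E(F)$ even if all its degrees are even. Expanding the product
over edges gives the homomorphism density \citep[Lemma~3.1]{dc}
\begin{equation}\label{eq:density}
t(F;\Theta)=\prod_{v}\rho_{\deg_Fv}\sum_{S\text{ even}}\ \prod_v m_{\deg_S(v)/2}.
\end{equation}
For the star $K_{1,d}$, and for the friendship graph $F_j$ made of $j$
triangles with a common vertex, this reads
\begin{equation}\label{eq:friend}
t(K_{1,d};\Theta)=\rho_d\rho_1^d,\qquad
t(F_j;\Theta)=\rho_{2j}\rho_2^{2j}\sum_{i=0}^j\binom ji m_1^{2i}m_i .
\end{equation}
For $K\ge3$, the \emph{fiber} of a $K$-ray configuration is the set of $K$-ray
configurations with the same $R$ and the same $m_1,\dots,m_{K-2}$. It is a
nondegenerate curve on which $m_{K-1}$ is injective and all densities of order
at most $2K-2$ are constant \citep[Theorem~3.4]{dc}.

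\paragraph{The observed census.}
Let $v(F)$ and $e(F)$ count the vertices and edges of $F$, let $\inj(F,G)$
count injective homomorphisms, and put $\hat t(F)=\inj(F,G)/(n)_{v(F)}$, where
$(n)_j$ is the falling factorial. We extend $t$ and $\hat t$ linearly to
combinations of graphs. The \emph{observed census of order $m$} is
\[
\Obs_m=\bigl(n,\ (\hat t(F))_{v(F)\le m}\bigr).
\]
Write $\TV_m(\Theta,\Theta')$ for the total variation distance between its laws
under $\Theta$ and $\Theta'$. All limits are as $n\to\infty$, with the order and
the configurations fixed.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] \emph{Indistinguishability.} Suppose that $\Theta$ and $\Theta'$
share a radial law with a Lebesgue density, and that
$m_j(\Theta)=m_j(\Theta')$ for all $j\le m(m-1)$. Then
$\TV_m(\Theta,\Theta')=O(n^{-c})$, where $c>0$ depends only on $m$.
\item[(b)] \emph{Recovery.} Let $J\ge1$ and $m\ge22\sqrt{J+1}$. There is one
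function of $\Obs_m$ that, under every configuration, equals
$(m_1,\dots,m_J)+O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The threshold on a fiber]\label{cor:fiber}
Let $\Theta\ne\Theta'$ be $K$-ray configurations on the same fiber.
\begin{enumerate}
\item[(a)] If $R$ has a density and $m\le\sqrt K$, then
$\TV_m(\Theta,\Theta')\to0$.
\item[(b)] If $m\ge22\sqrt K$, then $\TV_m(\Theta,\Theta')\to1$. Given $K$, all
slopes and weights can be estimated from $\Obs_m$ with error $O_P(n^{-1/2})$.
\end{enumerate}
\end{corollary}
\noindent For (a), the case $m=1$ is trivial, and otherwise $m(m-1)\le K-2$.
For (b), take $J=K-1$, so that the estimate of $m_{K-1}$ separates the two
configurations. Prony's method, applied to $m_0,\dots,m_{K-1}$ for even $K$ and
to $m_1,\dots,m_{K-1}$ for odd $K$, recovers the positive squared slopes and
their masses. It is smooth near the true moments because the atoms are distinct
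and the masses positive.

\paragraph{The smallest case.}
The constant $22$ gives nothing for small $K$, where a simpler test already
goes below order $2K-1$.

\begin{proposition}\label{prop:small}
If $K\ge4$ and $m\ge2\lceil K/2\rceil+1$, then $\TV_m(\Theta,\Theta')\to1$ for
any two distinct points of a $K$-ray fiber.
\end{proposition}
\noindent At $K=4$, a linear combination of densities on at most five vertices
has the same mean along the fiber. Its fluctuation is $O_P(n^{-1})$ at $\Theta$
and of exact order $n^{-1/2}$ at every other point (Appendix~\ref{app:small}).

\section{The Gluing Route}\label{sec:upper}
Theorem~\ref{thm:main}(b) rests on two facts. The first reads a glued motif from
disjoint ones. Let $H_1,\dots,H_k$ be connected graphs, let $H_B$ be the
disjoint union of those indexed by $B\subseteq[k]$, and put $H=H_{[k]}$. Define
\[
a_B=\frac{\inj(H_B,G)}{n^{v(H_B)}},\qquad
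\kappa=\sum_{P}(-1)^{|P|-1}(|P|-1)!\prod_{B\in P}a_B,
\]
where $P$ ranges over partitions of $[k]$. A partition $\sigma$ of $V(H)$ has an
\emph{incidence multigraph}, in which each vertex of $H$ gives an edge between
its component $H_i$ and its block of $\sigma$. Call $\sigma$ \emph{tree-like} if
this multigraph is a tree. Put
$\mu(\sigma)=\prod_{b\in\sigma}(-1)^{|b|-1}(|b|-1)!$.

\begin{lemma}[Gluing]\label{lem:glue}
For tree-like $\sigma$, the quotient $H/\sigma$ has no loops or parallel edges.
Moreover,
\[
n^{k-1}\kappa=\sum_{\sigma\text{ tree-like}}\mu(\sigma)\,t(H/\sigma;\Theta)+O_P(n^{-1/2}).
\]
\end{lemma}
\noindent If every $H_i$ is $F_\ell$, the sum contains $t(F_{k\ell};\Theta)$ and
hence $m_{k\ell}$. This saves nothing yet, since $H$ has more than $2k\ell$
vertices. The second fact replaces this product by a sum.

\begin{proposition}[Compression]\label{prop:compress}
Let $k,\ell\ge1$. Let $H$ be a disjoint union either of at most $k$ friendship
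graphs with at most $\ell$ triangles each, or of at most $k$ stars with at most
$2\ell$ edges each. There is one function of $\Obs_{17k+6\ell-16}$ that, under
every configuration, equals $\hat t(H)+O_P(n^{-k+1/2})$.
\end{proposition}
\noindent The target here is the random quantity $\hat t(H)$, whose own
fluctuations are typically of order $n^{-1/2}$. Six shared vertices can imitate,
in conditional expectation, one triangle at each of $k$ centers. We correct the
error of this imitation repeatedly. Each round of correction costs eight more
vertices and gains a factor $n^{-1/2}$ (Appendix~\ref{app:compress}).

\section{An Information Barrier}\label{sec:lower}
In this section we assume the hypotheses of Theorem~\ref{thm:main}(a) and that
$\pi\ne\pi'$. Put $D=m(m-1)$. The two laws of $L$ then have equal moments up to
degree $2D$.

\paragraph{Centered coordinates.}
Let $\xi_{uv}=A_{uv}-W_{uv}$. For a graph $H$ on $[j]$ and a polynomial $\psi$
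in $j$ positions, put
\[
I(H,\psi)=\sum_{u:[j]\hookrightarrow[n]}\psi(L_{u(1)},\dots,L_{u(j)})\prod_{e\in E(H)}\xi_{u(e)}.
\]
Take one $H$ from each isomorphism class of connected graphs on at most $m$
vertices. For each $\mathrm{Aut}(H)$-orbit of monomials of degree at most
$D-2e(H)$, let $\psi$ be the sum of the orbit and set
$T_{H,\psi}=I(H,\psi)/|\mathrm{Aut}(H)|$. Omit $T_{K_1,1}=n$. These numbers form
a vector $T=(T^0,T^1)$, where $T^0$ collects the coordinates with $\psi=1$. Let
$N_H$ be the number of subgraphs of $G$ isomorphic to $H$, and let $N=(N_H)$ be
indexed like $T^0$.

\begin{lemma}[Triangular coordinates]\label{lem:coords}
$\Obs_m$ is a function of $n$ and $N$. Moreover $T^0=\Psi(N,T^1)$, where
$\Psi_H(\nu,z)-\nu_H$ is a polynomial in $n$, $z$ and the $\nu_{H'}$ with
$v(H')<v(H)$. These polynomials do not depend on the configuration.
\end{lemma}

\paragraph{Two frequency ranges.}
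Let $\varphi(\omega)$ and $\varphi'(\omega)$ be the characteristic functions of
$T$ under $\Theta$ and $\Theta'$, and write $\omega=(\omega^0,\omega^1)$. Let
$|\omega|_j$ be the largest $|\omega_{H,\psi}|$ with $v(H)=j$, and put
$\|\omega\|=\max_jn^{j/2}|\omega|_j$.

\begin{lemma}[Low frequencies]\label{lem:low}
Uniformly in $\omega$,
$|\varphi(\omega)-\varphi'(\omega)|=O(n^{-1/2}\|\omega\|^3)$.
\end{lemma}

\begin{lemma}[High frequencies]\label{lem:high}
Fix $\varepsilon\in(0,1)$ and $M>0$. Uniformly over $\omega$ with
$\|\omega\|\ge n^\varepsilon$ and with all coordinates of $\omega^0$ in
$[-\pi,\pi]$, both $|\varphi(\omega)|$ and $|\varphi'(\omega)|$ are $O(n^{-M})$.
\end{lemma}
\noindent The first bound comes from replacing one node at a time, and is where
matching moments is essential. The second rules out information hidden at fine
scales, and is where the radial density is used. Fourier inversion then gives
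the theorem (Appendix~\ref{app:invert}).

\section{Scope and Discussion}\label{sec:scope}
Our results are consistent with the theorem of \citet{dc}, which is about
densities. They strengthen its consequence that every fixed order fails for
some $K$: at $K=m^2$, with a radial density, no test based on order-$m$ counts
beats guessing asymptotically, even with any fixed number of independent graphs.
They also show that this strengthening cannot go beyond order $O(\sqrt K)$.

\paragraph{Limitations.}
The graphs are dense and $K$ is fixed as $n$ grows. The estimator relies on
heavy cancellation, and we do not claim that it is usable at realistic $n$. The
lower bound does not cover radial laws without a density. We do not determine
the constant between $1$ and $22$. At $K=4$ the least separating order is $3$,
$4$ or $5$ when $R$ has a density, and we do not know which.

\appendix
\section{Proofs}

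\subsection{The smallest case}\label{app:small}
Given the positions, $\hat t(F)$ has variance $O(n^{-2})$, and its conditional
mean is a $U$-statistic with a bounded kernel. The H\'ajek projection therefore
gives
\begin{equation}\label{eq:hajek}
\hat t(F)=t(F;\Theta)+\frac1n\sum_{u=1}^n\bigl(g_F(L_u)-\E g_F(L)\bigr)+O_P(n^{-1}),
\end{equation}
where $g_F(L)=\sum_{v\in V(F)}\E[\prod_{e\in E(F)}W_e\mid L_v=L]$.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $q=2\lceil K/2\rceil$, so that $q\le2K-4$. Put
$p(x,y)=\prod_\tau(y^2-\tau x^2)$, where $\tau$ ranges over the $q/2$ distinct
squared slopes of $\Theta$. Then $p(L)=0$ almost surely under $\Theta$, and by
moment matching $\E p(L)=0$ under $\Theta'$. If $p(L)$ also vanished almost
surely under $\Theta'$, the two configurations would have the same slopes, and
the matched moments would force the same weights. So $p(L)$ has positive
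variance under $\Theta'$.

Let $F$ consist of $a$ pendant edges and $b$ triangles at one vertex, with
$1\le a+2b\le q$. Then $g_F$ is a positive multiple of $x^a(x^2+m_1^2y^2)^b$ plus
terms of lower positive degree that are even in $y$. Hence these $g_F$ span all
polynomials of degree at most $q$ that are even in $y$ and vanish at the origin.
Choose a combination $Q$ of these graphs with $g_Q=p$. Its graphs have at most
$q+1$ vertices, and $g_Q$ and $t(Q;\cdot)$ are constant on the fiber. By
\eqref{eq:hajek}, $\hat t(Q)-t(Q;\Theta)$ is $O_P(n^{-1})$ under $\Theta$. Under
$\Theta'$, its product with $\sqrt n$ has a nondegenerate normal limit.
Comparing its absolute value with $n^{-3/4}$ gives a consistent test.
\end{proof}

\subsection{Gluing}
\begin{proof}[Proof of Lemma~\ref{lem:glue}]
If $\sigma$ is tree-like, no block contains two vertices of one $H_i$, and two
components meet at most one common block. So the quotient has no loops or
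parallel edges.

M\"obius inversion gives $\inj(H_B,G)=\sum_\sigma\mu(\sigma)\hom(H_B/\sigma,G)$,
summed over partitions of $V(H_B)$. Both $\mu$ and $\hom$ factor over the
components of the incidence multigraph. Hence $a_B=\sum_P\prod_{B'\in P}c_{B'}$,
summed over partitions $P$ of $B$, where $c_B$ is $n^{-v(H_B)}$ times the part
of the M\"obius sum with connected incidence multigraph. By the moment--cumulant
formula, $\kappa=c_{[k]}$.

The incidence multigraph has $k+|\sigma|$ vertices and $v(H)$ edges. If it is
connected, then $v(H)-|\sigma|\ge k-1$, with equality exactly for trees. Since
$\hom(H/\sigma,G)\le n^{|\sigma|}$, the other partitions contribute $O(n^{-k})$
to $\kappa$. For tree-like $\sigma$ we have
$n^{-|\sigma|}\hom(H/\sigma,G)=\hat t(H/\sigma)+O(n^{-1})$, and
\eqref{eq:hajek} finishes the proof.
\end{proof}

\subsection{Compression}\label{app:compress}
A \emph{rooted graph} is a simple graph with $k$ pairwise nonadjacent roots
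labelled $1,\dots,k$. Its other vertices are \emph{internal}, and we identify
graphs that differ only in isolated internal vertices. A \emph{gadget} is a
finite linear combination of rooted graphs. Its \emph{size} is the largest
number of internal vertices in one of them. Gadgets are multiplied by
identifying equally labelled roots, which keeps all graphs simple. The graph
with no edges is the unit.

For a rooted graph $Z$, let $\ev Z=\E[\prod_{e\in E(Z)}W_e\mid L_1,\dots,L_k]$.
This extends to a linear and multiplicative map on gadgets. Call $Z$
\emph{null} if $\ev Z=0$. We define $\hat t(Z)$ by forgetting the labels.

\begin{lemma}[Products of null gadgets]\label{lem:null}
If $Z=Z_0Z_1\cdots Z_r$ and $Z_1,\dots,Z_r$ are null, then
$\E\,\hat t(Z)^2=O(n^{-r})$.
\end{lemma}
\begin{proof}
Add isolated vertices so that all graphs in $Z_a$ have the same internal vertex
set $V_a$, and let $V$ be the disjoint union of $[k],V_0,\dots,V_r$. Then
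$\hat t(Z)$ is the average of $Z(u)=\prod_aZ_a(u)$ over injections
$u:V\to[n]$. Here $Z_a(u)$ is a bounded polynomial in the edge indicators that
meet $u(V_a)$ and lie within $u(V_a\cup[k])$.

Suppose that $u(V_a)$ misses $u'(V)$ for some $a\ge1$. Condition on all
positions and edges that do not involve $u(V_a)$. Then $Z_a(u)$ has mean zero,
and all other factors of $Z(u)Z(u')$ are fixed. Thus $\E[Z(u)Z(u')]=0$ unless
the two images share at least $r$ nodes. The proportion of such pairs is
$O(n^{-r})$.
\end{proof}

Let $\Delta_i$ be a triangle at root $i$, and $P_i$ a pendant edge at root $i$.
Since $\E L=(\rho_1,0)$ and $\E LL^\top=\rho_2\operatorname{diag}(1,m_1)$,
\[
\ev P_i=\rho_1x_i,\qquad\ev\Delta_i=\rho_2^2x_i^2(1+m_1^2s_i^2).
\]
For $S\subseteq[k]$ write $x^S=\prod_{i\in S}x_i$, and define $s^S$, $P^S$ and
$\Delta^S$ in the same way. Put
$\theta=(\rho_1,\dots,\rho_{2k},m_1,\dots,m_k)$.

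\begin{lemma}[Sharing vertices]\label{lem:share}
For every $S\subseteq[k]$ there are a gadget $\Lambda_S$ of size at most $6$
with $\ev\Lambda_S=\ev\Delta^S$, and a gadget $\Lambda'_S$ of size at most $2$
with $\ev\Lambda'_S=\ev P^S$. Their coefficients are fixed rational functions of
$\theta$, defined whenever all entries of $\theta$ are positive. We may take
$\Lambda_\emptyset=\Lambda'_\emptyset=1$.
\end{lemma}
\begin{proof}
For $Q\subseteq S$, let $B_Q$ have two nonadjacent internal vertices, one joined
to $S\setminus Q$ and the other to $Q$. With $s,s'$ independent of law $\pi$,
\[
\frac{\ev B_Q}{\rho_{|S\setminus Q|}\,\rho_{|Q|}}
=x^S\,\E\Bigl[\prod_{i\in S\setminus Q}(1+s_is)\prod_{i\in Q}(1+s_is')\Bigr].
\]
Let $U\subseteq S$ have even size. Summing over $Q\subseteq U$ with signs
$(-1)^{|U\setminus Q|}$ gives a gadget with evaluation
\[
x^S\,\E\Bigl[\prod_{i\in S\setminus U}(1+s_is)\prod_{i\in U}s_i(s'-s)\Bigr]
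=\sum_{U\subseteq U'\subseteq S}\E\bigl[(s'-s)^{|U|}s^{|U'\setminus U|}\bigr]\,x^Ss^{U'}.
\]
By symmetry only sets $U'$ of even size contribute. For $|U|=2a$, the
coefficient at $U'=U$ is $\sum_b\binom{2a}{2b}m_bm_{a-b}>0$. Downward induction
on $U$ therefore yields gadgets $\Gamma(S,U)$ of size at most $2$ with
evaluation $x^Ss^U$. Put $\Lambda'_S=\rho_1^{|S|}\Gamma(S,\emptyset)$.

Next, $\ev\Delta^S=\rho_2^{2|S|}\sum_{U\subseteq S}m_1^{2|U|}(x^Ss^U)^2$. If
$|U|$ is even, then $(x^Ss^U)^2$ is the evaluation of $\Gamma(S,U)^2$. If $|U|$
is odd and $i=\min U$, it is the evaluation of
\[
\Gamma(S\setminus\{i\},U\setminus\{i\})^2\cdot m_1^{-2}\bigl(\rho_2^{-2}\Delta_i-\rho_1^{-2}P_i^2\bigr).
\]
These gadgets have size at most $6$, and the corresponding sum is $\Lambda_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
\emph{Step 1 (one layer).} Let $S=\{i_1<\dots<i_q\}$ and
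$S_a=\{i_1,\dots,i_a\}$. By telescoping,
\[
\Delta^S=\Lambda_S+\sum_{a=1}^q\bigl(\Lambda_{S_{a-1}}\Delta_{i_a}-\Lambda_{S_a}\bigr)\,\Delta^{S\setminus S_a}.
\]
Call the bracketed gadgets \emph{defects}. They have size at most $8$. Applying
the identity again to each $\Delta^{S\setminus S_a}$, and so on, writes
$\Delta^S$ as a finite sum of terms, each a product of one $\Lambda$ and some
defects. This identity holds whichever positive vector $\theta$ is used in the
coefficients. At the true value $\theta_0$, every defect is null.

\emph{Step 2 (truncation).} Up to isolated vertices, a union $H$ of friendship
graphs as in the statement is $\prod_i\Delta_i^{d_i}$ with $0\le d_i\le\ell$.
This is a product of $\ell$ layers $\Delta^S$. Multiplying their expansions
gives terms with $\ell$ factors $\Lambda$ and some defects. Let $Q_\theta$ be the
sum of the terms with at most $2k-2$ defects. Including the roots, its graphs
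have at most
\[
k+6\ell+8(2k-2)=17k+6\ell-16
\]
vertices. For stars use $P_i$ and $\Lambda'_S$ instead. There are then $2\ell$
layers and defects have size at most $3$, which gives the smaller bound
$7k+4\ell-6$.

\emph{Step 3 (unknown coefficients).} The equations \eqref{eq:friend} for
$d\le2k$ and $j\le k$ can be solved successively for the entries of $\theta$,
smoothly near $\theta_0$. With \eqref{eq:hajek}, they give a function
$\hat\theta$ of $\Obs_{2k+1}$ satisfying $\hat\theta=\theta_0+O_P(n^{-1/2})$.
Our statistic is $\hat t(Q_{\hat\theta})$, set to zero if $\hat\theta$ is
undefined or not positive.

Every term of $H-Q_\theta$ has at least $2k-1$ defects. Write each of the first
$2k-1$ as its value at $\theta_0$ plus a gadget with coefficients
$O(|\theta-\theta_0|)$, and expand. This expresses $H-Q_\theta$ as a finite sum
of terms $c(\theta)Z$, where $Z$ does not depend on $\theta$ and has $r\le2k-1$
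null factors, and $c(\theta)=O(|\theta-\theta_0|^{2k-1-r})$. By
Lemma~\ref{lem:null}, each $c(\hat\theta)\hat t(Z)$ is $O_P(n^{-(2k-1)/2})$. This
step does not require $\hat\theta$ to be independent of $G$.
\end{proof}

\subsection{Recovering the moments}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $k=\lceil\sqrt{J/3}\,\rceil$ and $\ell=\lceil\sqrt{3J}\,\rceil$. Then
$k\ell\ge J$, and by Cauchy--Schwarz
\[
17k+6\ell-16\le\tfrac{35}{\sqrt3}\sqrt J+7\le22\sqrt{J+1}\le m.
\]
For $2\le j\le J$, divide $j$ triangles among $k'=\min(k,j)$ friendship graphs
with between $1$ and $\ell$ triangles each. Proposition~\ref{prop:compress}
approximates every $a_B\in[0,1]$ with error $O_P(n^{-k+1/2})$. It therefore
approximates $n^{k'-1}\kappa$ with error $O_P(n^{-1/2})$. By
Lemma~\ref{lem:glue}, we obtain an estimate, with the same order of error, of
\[
\Sigma_j=\sum_{\sigma\text{ tree-like}}\mu(\sigma)\,t(H/\sigma;\Theta).
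\]

Each quotient is an edge-disjoint union of $j$ triangles. Suppose one vertex
lies in all of them. Its block meets all $k'$ components, so it is the only
block that can have more than one element. Then $H/\sigma=F_j$ and
$\mu(\sigma)=(-1)^{k'-1}(k'-1)!$. Such a partition exists, and all such terms
have the same sign. Every other quotient has maximum degree at most $2j-2$. By
\eqref{eq:density} and \eqref{eq:friend},
\[
\Sigma_j=c_j\,\rho_{2j}\rho_2^{2j}m_1^{2j}\,m_j
+\text{a known polynomial in }\rho_1,\dots,\rho_{2j},m_1,\dots,m_{j-1},
\]
where $c_j$ is a known nonzero integer.

For $2\le d\le2J$, divide $d$ edges among $\min(k,d)$ stars in the same way. The
quotients are now trees with $d$ edges. The same argument estimates
$c'_d\rho_1^d\rho_d$ plus a known polynomial in $\rho_1,\dots,\rho_{d-1}$, with
$c'_d\ne0$.

Estimate $\rho_1$ from the edge density and solve for $\rho_2,\dots,\rho_{2J}$ in
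turn. Then estimate $m_1$ from $t(F_1;\Theta)=\rho_2^3(1+m_1^3)$ and solve for
$m_2,\dots,m_J$. All moments are positive, so each step is smooth near the truth
and preserves the error $O_P(n^{-1/2})$.
\end{proof}

\subsection{Coordinates and low frequencies}
From now on we use the assumptions and notation of Section~\ref{sec:lower}.

\begin{proof}[Proof of Lemma~\ref{lem:coords}]
The count of a disjoint union is determined by the product of the counts of its
two parts and by the counts of their overlaps, which have fewer vertices. This
proves the first claim by induction.

Give $I(H,\psi)$ the weight $\deg\psi+2e(H)$. Let $H=H_1\sqcup H_2$, and let
$\psi=\psi_1\psi_2$ be a monomial. Then
$I(H_1,\psi_1)I(H_2,\psi_2)-I(H,\psi)$ is a sum over overlaps with fewer
vertices. Double edges are removed by
\[
\xi_e^2=(1-2W_e)\xi_e+W_e(1-W_e),
\]
which does not increase weight because $W_e$ has degree $2$. By induction, if
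$H$ is disconnected, $v(H)\le m$ and the weight is at most $D$, then $I(H,\psi)$
is a polynomial in $n$ and the coordinates of $T$ with fewer than $v(H)$
vertices.

Now let $H$ be connected, and substitute $A_e=\xi_e+W_e$ in $N_H$. All terms
have weight $2e(H)\le D$. The term with no factor $W_e$ is $T_{H,1}$. In every
other term, $\psi$ is homogeneous of positive degree. Such a term is linear in
$T^1$ if its $\xi$-edges connect $V(H)$, and otherwise it is covered by the
previous paragraph. Solving this triangular system for $T^0$ gives $\Psi$.
\end{proof}

We will use the following moment bound, always conditionally. Let $H$ have no
isolated vertex, and let $\mathcal U$ be a set of injections $V(H)\to[n]$. Let
the $\zeta_e$ be independent, centered and bounded by $1$, and let $|c_u|\le a$.
Then
\begin{equation}\label{eq:moment}
\E\Bigl(\sum_{u\in\mathcal U}c_u\prod_{e\in E(H)}\zeta_{u(e)}\Bigr)^{2q}
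\le a^{2q}\,\#\{\text{tuples in }\mathcal U^{2q}\text{ covering no node exactly once}\}.
\end{equation}
Indeed, a node covered once lies on an edge that occurs once. In particular,
$T_{H,\psi}$ has variance $O(n^{v(H)})$. This also holds for $H=K_1$. The means
of $T$ agree under $\Theta$ and $\Theta'$.

\begin{proof}[Proof of Lemma~\ref{lem:low}]
We use Lindeberg's method, changing the slope law of one node at a time. The
intermediate models are valid because both slope laws obey the same bound. At
node $v$, write $\langle\omega,T\rangle=X_0+Z$, where $Z$ collects the terms
whose injection uses $v$. Condition on all positions and edges that do not
involve $v$. This fixes $X_0$.

After averaging over the edges at $v$, both $Z$ and $Z^2$ are polynomials in
$L_v$ of degree at most $2D$. To see this for $Z^2$, take a product of terms for
$H$ and $H'$. Its mean vanishes unless each edge at $v$ occurs twice, and each
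such edge contributes $W_e(1-W_e)$. The degree in $L_v$ is thus at most
$(D-2e(H))+(D-2e(H'))+2e(H)\le2D$. So the first two conditional moments of $Z$
are the same for both laws of $L_v$.

For $j\ge2$, there are $O(n^{2(j-1)})$ quadruples of injections $[j]\to[n]$ that
all use $v$ and cover no node exactly once. The terms with $j=1$ are bounded by
$O(|\omega|_1)$. By \eqref{eq:moment} and Minkowski's inequality,
$(\E Z^4)^{1/4}=O(n^{-1/2}\|\omega\|)$ in every intermediate model. Expanding
$e^{iZ}$ to second order shows that one replacement changes the characteristic
function by $O(n^{-3/2}\|\omega\|^3)$. There are $n$ replacements.
\end{proof}

\subsection{High frequencies}
We work under $\Theta$; the same proof applies to $\Theta'$. Let $\mathcal V_1$
be the space of polynomials in $L_1$ of degree at most $D$. For $2\le j\le m$,
let $\mathcal V_j$ be the space of polynomials in $L_1,\dots,L_j$ of degree at
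most $D-2$. Write $|\chi|$ for the largest absolute value of a coefficient of
$\chi$, and put $w_j=\prod_{a<b\le j}W_{ab}(1-W_{ab})$, with $w_1=1$.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
There is $c>0$ such that every $\chi\in\mathcal V_j$ satisfies
$\E[w_j\chi^2]\ge c|\chi|^2$. If the constant term of $\chi$ lies in
$[-\pi,\pi]$, then also $\E[w_j(1-\cos\chi)]\ge c\min(|\chi|^2,1)$.
\end{lemma}
\begin{proof}
The slope law has at least $D+1$ support points. Otherwise some nonzero
polynomial of degree at most $D$ vanishes exactly on its support. Integrating
the square shows that the other slope law is supported there too, and then the
matched moments make the two laws equal.

Let $\Omega_1$ be the whole space, and for $j\ge2$ let $\Omega_j$ be the event
that $|s_1|,\dots,|s_j|<1$. Then $w_j>0$ on $\Omega_j$. A nonzero
$\chi\in\mathcal V_j$ does not vanish almost surely on $\Omega_j$: the radii
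have infinite support, and each slope has more available support points than the
degree of $\chi$. The first inequality follows from equivalence of norms. It
implies the second when $|\chi|$ is small.

If the second inequality fails, there is therefore a sequence $\chi_a$, with
constant terms in $[-\pi,\pi]$ and $|\chi_a|$ bounded away from zero, such that
$\E[w_j(1-\cos\chi_a)]\to0$. After passing to a subsequence there are two cases.

\emph{Case 1: $\chi_a\to\chi\ne0$.} Then $\chi\in2\pi\mathbb Z$ almost surely on
$\Omega_j$. For almost every choice of slopes there, $\chi$ is a polynomial in
the radii that takes one such value on a set of positive Lebesgue measure. So it
is constant in the radii and equals its constant term, which must be $0$. Thus
$\chi$ vanishes almost surely on $\Omega_j$, a contradiction.

\emph{Case 2: $|\chi_a|\to\infty$ and $\chi_a/|\chi_a|\to\chi$.} Now $\chi$ is
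nonzero with constant term $0$. For a set of slopes of positive probability in
$\Omega_j$, it is a nonconstant polynomial in the radii. Fix such slopes. If $g$
is smooth with compact support in $\{\nabla_x\chi\ne0\}$, integration by parts
gives $\int g\,e^{i\chi_a}\,dx\to0$. These $g$ are dense in $L^1(\mathbb R^j)$,
so the limit also holds when $g$ is $w_j$ times the joint radial density.
Fatou's lemma now gives $\liminf_a\E[w_j(1-\cos\chi_a)]>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Write $X=\langle\omega,T\rangle$. The \emph{level} of a term of $X$ is the number
of nodes it uses. Constants below do not depend on $n$ or $\omega$.

\emph{Step 1 (choice of scale).} Put $\varepsilon_j=\varepsilon(4m)^{-j}$. Let
$j$ be the largest index with $n^{j/2}|\omega|_j\ge n^{\varepsilon_j}$, which
exists by hypothesis. For a small constant $c_0\in(0,1)$ chosen in Step 4, set
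\[
\tau=|\omega|_j,\qquad\gamma=\varepsilon_j/m,\qquad
b=\max\bigl(1,\lfloor(c_0/\tau^2)^{1/j}\rfloor\bigr).
\]
Then $b\le n^{1-2\gamma}$. If $\tau^2\le c_0$, then
$2^{-j}c_0\le\tau^2b^j\le c_0$; otherwise $b=1$. Choose $\lfloor n^\gamma\rfloor$
disjoint \emph{groups} of nodes, each divided into $j$ blocks of size $b$ with
labels $1,\dots,j$. Their union $B$ has at most $mn^{1-\gamma}$ nodes.

\emph{Step 2 (removing higher levels).} Let $Y$ be the sum of the terms of level
greater than $j$ that meet $B$. Consider a $2q$-tuple of injections of level
$j'>j$, each meeting $B$, that covers no node exactly once. If it has $a\ge2q$
incidences with $B$, it uses at most $a/2$ nodes in $B$ and at most $qj'-a/2$
other nodes. There are thus $O(n^{qj'}(|B|/n)^q)$ such tuples. Since
$n^{j'/2}|\omega|_{j'}\le n^{\gamma/4}$, the bound \eqref{eq:moment} gives
\[
\E Y^{2q}=O(n^{-q\gamma/2}).
\]
Fix $q\ge2M/\gamma$. Replacing $e^{iY}$ by its Taylor polynomial of degree
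$2q-1$ changes $\varphi(\omega)$ by $O(n^{-M})$. That polynomial is a sum of
$n^{O(1)}$ bounded terms $\Xi$, each depending on the positions and edges within
a set of at most $2qm$ nodes. It suffices to show that
\begin{equation}\label{eq:goal}
|\E[\Xi\,e^{i(X-Y)}]|=O(e^{-cn^\gamma})
\end{equation}
for each of them. Discard the groups that meet the nodes of $\Xi$. For large $n$,
$r\ge n^\gamma/2$ groups remain. Neither $\Xi$ nor the terms of $X-Y$ above
level $j$ involve a node of these groups.

If $j=1$, the terms of level $1$ are $\sum_v\psi(L_v)$, where $\psi$ has no
constant term and $|\psi|=\tau$. The left side of \eqref{eq:goal} is
$O(|\E e^{i\psi(L)}|^{br})$. For some $\beta\in[-\pi,\pi]$,
Lemma~\ref{lem:nondeg} gives
$|\E e^{i\psi(L)}|=\E\cos(\psi(L)-\beta)\le1-c\min(\tau^2,1)$. The choice of $b$
then proves \eqref{eq:goal}. Assume from now on that $j\ge2$.

\emph{Step 3 (decoupling).} For each connected labelled graph $H$ on $[j]$, let
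$\psi_H\in\mathcal V_j$ be the coefficient of $\prod_{e\in E(H)}\xi_e$ in $X$.
Its constant term lies in $[-\pi,\pi]$, and $\max_H|\psi_H|=\tau$. Fix one such
$H$, to be chosen in Step 4.

For each edge of $H$, form a class consisting of all node pairs that lie in one
remaining group and carry the labels of that edge. Condition on all positions
and on all edge indicators outside these classes. Let $A'$ be a conditionally
independent copy of the indicators in the classes. For each class, take the
difference between using $A$ and using $A'$ on it, and let $\partial$ be the
product of these difference operators. One application of Cauchy--Schwarz per
class, followed by Jensen's inequality, gives
\[
|\E[\Xi\,e^{i(X-Y)}]|^{2^{e(H)}}\le O(1)\cdot\E e^{i\partial(X-Y)}.
\]

A term survives $\partial$ only if it contains an edge from every class. It has
at most $j$ nodes, so it has exactly one of each label. Since $H$ is connected,
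these nodes lie in one group. Hence $\partial(X-Y)$ is a sum of $r$ independent
copies of
\[
Z=\sum_uc(u)\prod_{e\in E(H)}(A_{u(e)}-A'_{u(e)}),\qquad
c(u)=\sum_{H'\supseteq H}\psi_{H'}(L_u)\prod_{e\in E(H')\setminus E(H)}\xi_{u(e)}.
\]
Here $u$ ranges over the $b^j$ choices of one node from each block of a group,
$L_u$ is the tuple of their positions, and $H'$ ranges over graphs on $[j]$.
Averaging over one class and its copy first shows that $\E e^{iZ}$ is a mean of
squared moduli. So $\E e^{iZ}=\E\cos Z\ge0$. To prove \eqref{eq:goal}, it remains
to choose $H$ so that $\E\cos Z\le1-c$.

\emph{Step 4 (one group).} Suppose that $\tau^2\le c_0$, and choose $H$ with
$|\psi_H|=\tau$. Distinct terms of $Z$ are orthogonal, and the mean of $c(u)$
given the positions is $\psi_H(L_u)$. By Jensen's inequality and
Lemma~\ref{lem:nondeg},
\[
\E Z^2\ge b^j\,\E[w_j\psi_H^2]\ge c\,\tau^2b^j.
\]
By \eqref{eq:moment}, $\E Z^4=O(\tau^4b^{2j})$. These constants do not depend on
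$c_0$. Since $\cos z\le1-z^2/2+z^4/24$ and
$2^{-j}c_0\le\tau^2b^j\le c_0$, a small enough $c_0$ gives the required bound.

Suppose instead that $\tau^2>c_0$, so that $b=1$. If the group has no edges
outside $H$, then $c(u)$ equals
\[
\chi_H=\sum_{H'\supseteq H}\psi_{H'}\prod_{e\in E(H')\setminus E(H)}(-W_e).
\]
This polynomial has degree at most $D-2e(H)$ and the same constant term as
$\psi_H$. The linear map $(\psi_H)_H\mapsto(\chi_H)_H$ is unitriangular, so we
can choose $H$ with $|\chi_H|$ bounded below by a positive constant. Given the
positions, with probability at least $w_j$ the group has no edges outside $H$ and
$A_e\ne A'_e$ for every $e\in E(H)$. On this event $Z=\pm\chi_H$. Hence
$1-\E\cos Z\ge\E[w_j(1-\cos\chi_H)]$, which is bounded below by
Lemma~\ref{lem:nondeg}.
\end{proof}

\subsection{From frequencies to exact counts}\label{app:invert}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
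Let $d=d_0+d_1$ be the dimension of $T=(T^0,T^1)$. Give the coordinate
$\alpha=(H,\psi)$ the scale $\lambda_\alpha=n^{v(H)/2}$. Put
$\lambda=\prod_\alpha\lambda_\alpha$ and $\varepsilon=1/(8d+12)$.

\emph{Step 1 (smoothing the continuous coordinates).} Let $h$ be a probability
density on $\mathbb R^{d_1}$ with finite first moment and Fourier transform
supported in $[-1,1]^{d_1}$. A normalized product of the functions
$(\sin(z_i/4)/z_i)^4$ will do. Let $h_\eta(z)=\eta^{-d_1}h(z/\eta)$, where $\eta$
is a negative power of $n$ fixed below. For an independent $\zeta$ with density
$h$, the pair $(N,T^1+\eta\zeta)$ has density
\[
p(\nu,z)=\E\bigl[\mathbf 1\{N=\nu\}\,h_\eta(z-T^1)\bigr]
\]
with respect to counting measure on $\{0,\dots,n^m\}^{d_0}$ times Lebesgue
measure. The counts $N$ are not perturbed. So it suffices to bound
$\int|p-p'|$, where primes refer to $\Theta'$.

\emph{Step 2 (Fourier inversion).} Let
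$\sinc(w)=\prod_H\sin(\pi w_H)/(\pi w_H)$, and define
\[
f(w,z)=\E\bigl[\sinc(w-T^0)\,h_\eta(z-T^1)\bigr].
\]
By Fourier inversion, $\sup|f-f'|$ is at most the integral of
$|\varphi-\varphi'|$ over $[-\pi,\pi]^{d_0}\times[-1/\eta,1/\eta]^{d_1}$. The
region $\|\omega\|\le n^\varepsilon$ has volume $O(n^{d\varepsilon}/\lambda)$,
and there we use Lemma~\ref{lem:low}. The rest has polynomial volume, and there
we use Lemma~\ref{lem:high} with $M$ large. This gives
\begin{equation}\label{eq:sup}
\sup|f-f'|=O\bigl(n^{-1/2+(d+3)\varepsilon}/\lambda\bigr).
\end{equation}

\emph{Step 3 (detecting the counts).} For every integer vector $\nu$,
\[
\sinc\bigl(\Psi(\nu,T^1)-T^0\bigr)=\mathbf 1\{N=\nu\}.
\]
Indeed, if $\nu\ne N$, take $H$ with the fewest vertices such that
$\nu_H\ne N_H$. By Lemma~\ref{lem:coords}, coordinate $H$ of the argument is the
nonzero integer $\nu_H-N_H$.

We have $|T^1|=O(n^m)$ deterministically. On $|z|\le n^{m+1}$, the maps
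$\Psi(\nu,\cdot)$ have Lipschitz constant $n^{O(1)}$, with an exponent depending
only on $m$. Since $\sinc$ is Lipschitz,
\begin{equation}\label{eq:approx}
\sum_\nu\int_{|z|\le n^{m+1}}\bigl|p(\nu,z)-f(\Psi(\nu,z),z)\bigr|\,dz\le n^{O(1)}\eta .
\end{equation}
Choose $\eta$ so that this is $O(1/n)$ in both models. By Markov's inequality we
can also ensure that, with probability $1-O(1/n)$, the vector
$(\Psi(N,T^1+\eta\zeta),T^1+\eta\zeta)$ is within distance $1$ of $T$.

\emph{Step 4 (summing).} Let $\mathcal B$ be the set of $(\nu,z)$ for which each
coordinate $\alpha$ of $(\Psi(\nu,z),z)$ is within $n^\varepsilon\lambda_\alpha$
of $\E T_\alpha$. This set is the same in both models, and for large $n$ it lies
in the range of \eqref{eq:approx}. By Chebyshev's inequality, its complement has
mass $O(n^{-2\varepsilon})$ under both $p$ and $p'$.

For fixed $z$, choose the integers $\nu_H$ in order of increasing $v(H)$.
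Triangularity leaves at most $2n^{\varepsilon+v(H)/2}+1$ choices for each. So
$\mathcal B$ has measure $O(n^{d\varepsilon}\lambda)$. Together with
\eqref{eq:sup} and \eqref{eq:approx}, this yields
\[
\TV_m(\Theta,\Theta')\le\int|p-p'|
=O\bigl(n^{-2\varepsilon}+n^{-1}+n^{-1/2+(2d+3)\varepsilon}\bigr)
=O(n^{-2\varepsilon}).\qedhere
\]
\end{proof}

\end{document}
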